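# A subgraph-closed class of graphs on which the Potts antiferromagnet becomes harder when heated

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $k\ge4$, a class of bounded-degree graphs is constructed that is closed under taking subgraphs and has the following properties. Glauber dynamics on $k$-colourings mixes in $O(n\log n)$ steps, and the number of $k$-colourings admits a fully polynomial randomised approximation scheme. Yet, throughout an interval of low positive temperatures, the $k$-state antiferromagnetic Potts partition function is NP-hard to approximate, and the Metropolis chain can take exponential time to mix. The degree bound is a constant much larger than $k$.

**Keywords.** Antiferromagnetic Potts model, Hardness of approximation, Rapidly mixing Markov chains, Re-entrant behaviour, Vertex colouring of graphs.

## 1 Raising the temperature

Let $G$ be a simple graph with $n$ vertices and $m$ edges. For an assignment $x$ of colours from $C=\{0,\dots,k-1\}$ to the vertices, let $H(x)$ count the monochromatic edges. The antiferromagnetic Potts model at inverse temperature $\beta\in(0,\infty]$ has partition function $Z_\beta(G)=\sum_x e^{-\beta H(x)}$ and Gibbs distribution $\pi(x)=e^{-\beta H(x)}/Z_\beta(G)$. At $\beta=\infty$ only proper colourings contribute, each with weight 1.

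The Metropolis chain $M_\beta(G,k)$ proposes a random colour for a random vertex, and accepts the proposed state $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$. At $\beta=\infty$ it is the Glauber dynamics on proper colourings.

Jerrum [11] proved that $M_\infty(G,k)$ mixes rapidly when $G$ has maximum degree $\Delta$ and $k\ge2\Delta+1$. He then estimated $Z_\infty(G)$ by running the chain on subgraphs of $G$. His paper ends by suggesting that a higher temperature should make the problem easier, while noting that his coupling fails there.

For the class of all graphs of a given maximum degree, later work supports this expectation. Salas and Sokal [16] verified Dobrushin's condition at all temperatures when $k>2\Delta$. Mizgerd [14] proved polynomial mixing for colourings when $k\ge\Delta+2$. Boban et al. [3] proved optimal mixing of the heat-bath dynamics for large $\Delta$ and $k\ge(1+o(1))(1-e^{-\beta})\Delta$, by reducing the Potts model to list colouring. For hardness on the other side of this threshold, see [7].

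There is also a general reason to expect that heating helps. Suppose $\beta<\gamma\le\infty$, and let $G_p$ retain each edge of $G$ independently with probability $p=(1-e^{-\beta})/(1-e^{-\gamma})$. Since $pe^{-\gamma}+1-p=e^{-\beta}$,

$$Z_\beta(G)=\mathrm E\,Z_\gamma(G_p).\tag{1}$$

So the warmer model is a mixture of colder models on subgraphs. One might hope that Jerrum's two results extend to all temperatures on any subgraph-closed class where they hold at zero temperature.

We show that this is false for every $k\ge4$. Our class is easy at all sufficiently low temperatures, zero included, and hard on an interval of higher ones. The gap between the two ranges of inverse temperature may be as small as we please, provided both lie far enough out. Theorem 2 gives the precise statement.

Non-monotonicity in temperature is familiar for particular Ising systems [6, 9], and a standard way to produce it is to replace edges by two-terminal decorations. Closure under subgraphs obstructs this method. By the argument for (1), the effective coupling of a decoration at $\beta$ lies between the couplings of two of its subgraphs at $\gamma$. I know of no earlier subgraph-closed example with $k\ge3$. (For $k=2$, counting proper colourings is trivial, but the chain is not ergodic.)

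We use four terminals, and couple the events that two pairs of vertices are monochromatic. The series and parallel operations employed are standard [10]. One step also uses the discontinuous transition of the ferromagnetic Potts model on trees, as studied by Pemantle and Steif [15].

## 2 Mixing, approximation and gadgets

The *mixing time* $\tau(\varepsilon)$ is the number of steps needed to come within variation distance $\varepsilon$ of $\pi$ from the worst initial state. An *fpras* estimates a quantity within a factor $1\pm\varepsilon$, with probability at least $\frac34$, in time polynomial in $n$ and $\varepsilon^{-1}$. We always take $0<\varepsilon\le\frac12$. As in [11], we count time in Markov chain steps.

For $f\ge0$, let $\operatorname{Ent}f=\mathrm E[f\ln f]-\mathrm Ef\,\ln\mathrm Ef$. For a set $D$ of coordinates, let $\operatorname{Ent}_Df$ be the same quantity computed conditionally on the coordinates outside $D$, and then averaged over them. Recall that $\operatorname{Ent}_Df$ increases with $D$, is convex in $f$, and is subadditive over conditionally independent sets of coordinates.

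We need four known results.

**(A)** Let $\nu$ be a distribution of full support on a finite product space, with all single-coordinate conditional probabilities at least $p>0$. Let $I_{ij}$ be the greatest change, in variation distance, of the conditional law of coordinate $i$ caused by altering coordinate $j$ alone. If $I$ has spectral norm at most $\frac12$, then $\operatorname{Ent}f\le A\sum_i\operatorname{Ent}_{\{i\}}f$, where $A$ depends only on $p$ (Marton [13]; see also [8]).

**(B)** Suppose a reversible chain has holding probabilities at least $1/k$ and least stationary probability $\pi_{\min}\le\frac14$. Suppose its Dirichlet form $\mathcal E$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}f\le A\,\mathcal E(\sqrt f)$. Then

$$\tau(\varepsilon)=O\big((A+k)(\ln\ln\pi_{\min}^{-1}+\ln\varepsilon^{-1})\big).$$

Every finite irreducible reversible chain satisfies such an inequality for some $A$ [4].

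There is an absolute constant $a_0>0$ for which both of the following hold.

**(C)** It is NP-hard to estimate, within additive error $a_0N$, the maximum cut of an $N$-vertex graph of maximum degree 3 [1, 2].

**(D)** There are arbitrarily large bipartite cubic graphs in which every set $S$ containing at most half the vertices has at least $a_0|S|$ edges leaving it [12].

A *gadget* is a simple graph with some pairwise non-adjacent vertices designated as *terminals*. We require that the other, *interior*, vertices can be ordered so that each has at most two neighbours among the terminals and its predecessors. A *dilution* of a graph is the result of deleting any set of edges, possibly none.

The *weight* $W_\gamma^\Gamma$ of a gadget $\Gamma$ is the function of the terminal colours obtained by summing $e^{-\gamma H}$ over the interior colours. Any assignment to the terminals extends greedily to a proper colouring. Hence, if there are at most $r$ interior vertices,

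$$1\le W_\gamma^\Gamma\le k^r\qquad(0<\gamma\le\infty).\tag{2}$$

In formulas, the name of a vertex also stands for its colour. Square brackets denote an indicator, and $e^{\pm\eta}$ denotes a factor between $e^{-\eta}$ and $e^{\eta}$.

## 3 A class that is easy when cold

The construction rests on a gadget that couples two pairs of vertices strongly at one temperature. At the lower temperatures in question, no dilution of it couples them appreciably.

**Lemma 1** *Let $k\ge4$ and $\delta>0$. There is a $\beta_0=\beta_0(k,\delta)$ such that, for all finite $\beta\ge\beta_0$ and all $K,\eta>0$, some gadget $\Lambda$ with terminals $w,u,w',u'$ has the following properties. Write $s=[u=w]$ and $s'=[u'=w']$.*

*(i) There is a constant $c>0$ such that $W^\Lambda_\beta=c\,e^{K[s\ne s']}\,e^{\pm\eta}$.*

*(ii) For every dilution $\Lambda'$ of $\Lambda$ and every $\gamma\in[\beta+\delta,\infty]$, there are positive functions $g,g'$ such that $W_\gamma^{\Lambda'}=g(w,u)\,g'(w',u')\,e^{\pm\eta}$.*

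The lemma is proved in Section 4. First we derive the main result from it.

**Theorem 2** *Let $k\ge4$, $\delta>0$ and $\beta_0(k,\delta)\le\beta_1<\infty$. There is a class $\mathcal G$ of graphs of bounded maximum degree, closed under taking subgraphs, with the following properties.*

*(a) For each $\gamma\in[\beta_1+\delta,\infty]$ and all $G\in\mathcal G$, the chain $M_\gamma(G,k)$ has $\tau(\varepsilon)=O(n\ln(n/\varepsilon))$. There is an fpras for $Z_\gamma$ on $\mathcal G$ that uses $O(nm^2\varepsilon^{-2}\ln(n/\varepsilon))$ steps.*

*(b) For each $\beta\in[\beta_0,\beta_1]$ there is a $c'>0$ such that it is NP-hard to approximate $Z_\beta$ on $\mathcal G$ within a factor $e^{c'n}$. Moreover, $M_\beta(G,k)$ has $\tau(\frac14)\ge\frac14e^{c'n}$ for infinitely many $G\in\mathcal G$.*

*The degree bound depends on $k$, $\delta$ and $\beta_1$. The constants in (a) may also depend on $\gamma$.*

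**Proof** Put $K=(6\ln k+4)/a_0$. For each $\beta\in[\beta_0,\beta_1]$, take the gadget of Lemma 1 with $\eta=1/60$. By continuity, it satisfies (i) with $\eta=1/30$ on an open interval around $\beta$. Finitely many of these intervals cover $[\beta_0,\beta_1]$. Keep the corresponding gadgets, and let $r$ bound their numbers of interior vertices. All of them satisfy (ii) for $\gamma\ge\beta_1+\delta$.

Let $\Lambda$ be one of these gadgets, and let $X$ be a graph of maximum degree at most 3 on $N$ vertices. Construct $G_\Lambda(X)$ as follows:

1. for each vertex $i$ of $X$, create two vertices $w_i,u_i$;
2. for each edge $ij$ of $X$, attach a fresh copy of $\Lambda$ with terminals $w_i,u_i,w_j,u_j$.

Let $\mathcal G$ consist of all subgraphs of the graphs $G_\Lambda(X)$. Its degrees are bounded, and $G_\Lambda(X)$ has $\Theta(N)$ vertices.

*Rapid mixing.* Fix $\gamma\ge\beta_1+\delta$, and suppose first that $G$ is a dilution of $G_\Lambda(X)$. Let $y_i\in C^2$ be the pair of colours at $w_i,u_i$, and let $\nu$ be the law of $y=(y_i)$ under $\pi$. By (ii),

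$$\nu(y)\propto\prod_ig_i(y_i)\prod_{ij\in E(X)}e^{\phi_{ij}(y_i,y_j)},\qquad|\phi_{ij}|\le1/30.$$

Altering $y_j$ at a neighbour $j$ of $i$ changes each conditional probability of $y_i$ by a factor $e^{\pm4/30}$. Thus $I_{ij}\le e^{4/30}-1<\frac16$ for adjacent $i,j$, and $I_{ij}=0$ otherwise. All row and column sums of $I$ are at most $\frac12$, and hence so is its spectral norm. By (2), the conditional probabilities are at least $k^{-2-3r}$. So (A) applies to $\nu$, with a constant $A$ independent of $G$.

Let the block $D_i$ consist of $w_i$, $u_i$ and the interiors of the gadgets attached to them. Given $f\ge0$, put $\bar f=\mathrm E[f\mid y]$. Then $\operatorname{Ent}f$ is the sum of $\operatorname{Ent}\bar f$ and the mean conditional entropy of $f$ given $y$. Conditionally on $y$, the gadget interiors are independent, so the second term is at most $3\sum_i\operatorname{Ent}_{D_i}f$.

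To bound the first term, condition on $(y_j)_{j\ne i}$. The colours in $D_i$ are then independent of those in the remaining interiors. Averaging $f$ over the latter cannot increase $\operatorname{Ent}_{D_i}$, by convexity. Averaging further over the interiors within $D_i$ cannot increase it either, by Jensen's inequality. Therefore $\operatorname{Ent}_{\{i\}}\bar f\le\operatorname{Ent}_{D_i}f$, where the left side refers to $\nu$. Applying (A),

$$\operatorname{Ent}f\le(A+3)\sum_i\operatorname{Ent}_{D_i}f.\tag{3}$$

With the colours outside $D_i$ fixed, the Metropolis chain on $D_i$ is irreducible. This is clear for finite $\gamma$. For $\gamma=\infty$ we use the usual degeneracy argument [5]. List $w_i,u_i$ first and then the interiors in their given orders. Each vertex then has at most two neighbours that are earlier or outside $D_i$. Delete the last vertex $v$, and connect any two colourings of the rest by induction. Whenever a neighbour of $v$ is about to take the colour of $v$, first move $v$ to a different colour absent from its neighbours. At most three colours are excluded, so this is possible for $k\ge4$. Finally, give $v$ its target colour.

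Up to isomorphism there are only finitely many blocks with boundary colourings. The chains on them therefore satisfy logarithmic Sobolev inequalities with a common constant. Let $\mathcal E_v$ be the Dirichlet form of a Metropolis update at $v$. Every vertex lies in at most two blocks, so (3) gives

$$\operatorname{Ent}f\le A'\sum_v\mathcal E_v(\sqrt f)\tag{4}$$

with $A'$ independent of $G$.

A general member of $\mathcal G$ arises from a dilution by removing isolated vertices. It too satisfies (4), as we see by taking $f$ independent of the removed vertices. Now $\sum_v\mathcal E_v=n\mathcal E$, the holding probabilities are at least $1/k$, and $\ln\pi_{\min}^{-1}=O(n)$. The mixing bound follows from (B).

*The fpras.* We use Jerrum's estimator [11]. Add the edges of $G$ one at a time, obtaining graphs $G_0,\dots,G_m=G$, all in $\mathcal G$. Then

$$Z_\gamma(G)=k^n\prod_{i=1}^m\varrho_i,\qquad\varrho_i=Z_\gamma(G_i)/Z_\gamma(G_{i-1}).$$

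The ratio $\varrho_i$ is the mean weight of the new edge under the Gibbs distribution on $G_{i-1}$, and that weight lies in $[0,1]$. One edge affects only one gadget, so $\varrho_i\ge k^{-r}$ by (2).

Estimate each $\varrho_i$ from $\lceil74k^rm\varepsilon^{-2}\rceil$ independent runs of the chain, each taken to variation distance $\varepsilon k^{-r}/(8m)$. An initial proper colouring can be found greedily, since the graphs are 2-degenerate. Each observation has relative bias at most $\varepsilon/(8m)$ and relative variance at most $2k^r$. The product of the sample means thus has relative bias at most $\varepsilon/4$ and relative variance at most $e^{\varepsilon^2/37}-1\le\varepsilon^2/36$. Chebyshev's inequality completes the proof of (a).

*Hardness.* Fix $\beta\in[\beta_0,\beta_1]$, choose a gadget $\Lambda$ whose interval contains $\beta$, and let $G=G_\Lambda(X)$. A configuration of $G$ determines a vector $\mathbf s\in\{0,1\}^N$ by $s_i=[u_i=w_i]$. Let $\operatorname{cut}(\mathbf s)$ count the edges $ij$ of $X$ with $s_i\ne s_j$.

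For nonempty $S\subseteq\{0,1\}^N$, let $Z(S)$ be the total weight of configurations with $\mathbf s\in S$. Each $\mathbf s$ arises from between $k^N$ and $k^{2N}$ assignments to the terminals. The error factors in (i) multiply to $e^{\pm N/20}$. Hence

$$0\le\ln Z(S)-|E(X)|\ln c-K\max_{\mathbf s\in S}\operatorname{cut}(\mathbf s)\le3N\ln k.\tag{5}$$

Take $S=\{0,1\}^N$, and replace $\ln c$ by a fixed rational within $\frac12$ of it. An estimate of $Z_\beta(G)$ within a factor $e^N$ then gives the maximum cut of $X$ within $(3\ln k+2)N/K<a_0N$. This is NP-hard by (C).

*Slow mixing.* Take $X$ from (D), and let $\mathbf s^*$ be the indicator of one side of its bipartition. Divide $\{0,1\}^N$ into $S_<$, $S_=$ and $S_>$ by comparing the Hamming distance from $\mathbf s^*$ with $N/2$. Both $S_<$ and $S_>$ contain a vector that cuts every edge. The uncut edges of any $\mathbf s$ are those leaving the set on which it differs from $\mathbf s^*$, so every vector in $S_=$ leaves at least $a_0N/2$ edges uncut. By (5),

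$$\pi(S_=)\le e^{-N}\min\{\pi(S_<),\pi(S_>)\}.$$

Let $S$ be the less probable of $S_<$ and $S_>$, and start the chain from $\pi$ conditioned on $S$. A step changes at most one $s_i$, so the chain can leave $S$ only through $S_=$. At any given time it is in $S_=$ with probability at most $\pi(S_=)/\pi(S)\le e^{-N}$. Before time $e^N/4$ it is therefore still in $S$ with probability greater than $\frac34$, although $\pi(S)\le\frac12$. The same is true for some fixed initial state, which proves (b). $\square$

## 4 The gadget

A vertex passes on influence best when it takes a distinguished colour with probability one half. We arrange that this balance is nearly attained at $\beta$, but is missed by a definite margin in every dilution at the lower temperatures. Series and parallel composition magnify this small advantage. The distinguished colour is at first supplied by a shared reference vertex, and the last two steps remove the need to share it.

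**Proof of Lemma 1** Call $\gamma$ *cold* if $\beta+\delta\le\gamma\le\infty$. In Steps 1–3 we impose finitely many lower bounds on $\beta$, each depending only on $k$ and $\delta$. Their maximum is $\beta_0$.

*Bonds.* A *bond* is a function of two colours of the form

$$\mu\big(1+t(k[a=b]-1)\big),\qquad\mu>0,\quad-\tfrac1{k-1}\le t\le1.$$

It has *mean* $\mu$, *transmissivity* $t$ and *ratio* $R=(1+(k-1)t)/(1-t)$. The ratio is its value on equal colours divided by its value on unequal ones. Equivalently, $t=T(\ln R)$, where

$$T(z)=\frac{e^z-1}{e^z+k-1}.$$

By symmetry of the colours, the weight of a two-terminal gadget is a bond. Bonds in parallel multiply their ratios. Bonds in series, with the middle colour summed out, give mean $k\mu\mu'$ and transmissivity $tt'$.

An edge has transmissivity $-\theta_\gamma$, where $\theta_\gamma=(1-e^{-\gamma})/(k-1+e^{-\gamma})$ increases with $\gamma$ to $1/(k-1)$. A path of length $\ell$ has transmissivity $(-\theta_\gamma)^\ell$; write $R_\ell(\gamma)$ for its ratio. A path that has lost an edge has ratio 1.

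*Realisable pairs.* Let $h$ be a non-negative function of the terminal colours, and let $\mathcal F$ be a set of positive functions of them. Call $(h,\mathcal F)$ *realisable* if for every $\eta>0$ there is a gadget such that:

- some positive multiple of its weight at $\beta$ is everywhere within $\eta$ of $h$;
- the weight of each dilution, at each cold $\gamma$, equals $g\,e^{\pm\eta}$ for some $g\in\mathcal F$.

We call $h$ the *hot weight*, and the members of $\mathcal F$ the *cold weights*.

Gadgets can be combined into a network. Take a finite set of nodes, identify the terminals of each gadget with distinct nodes, and declare some nodes to be the new terminals. The result is again a gadget, as we see by listing the non-terminal nodes first. Its weight is a sum of products of the component weights.

A fixed network of realisable pairs therefore realises the pair obtained by calculating with their hot and cold weights. For the hot weight this follows by continuity, and for the cold weights the exponents $\eta$ simply add. Realisability also passes to limits, taken additively for hot weights and multiplicatively, uniformly over $\mathcal F$, for cold ones.

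For example, $\ln R_\ell(\beta)$ is non-zero, alternates in sign and tends to 0. Parallel paths can therefore approximate any ratio $R\in(0,\infty)$ at $\beta$. This realises the hot weight $R^{[u=w]}$, with bonds as cold weights. We call this pair a *field* on $(w,u)$.

**Step 1: a ratio that all cold dilutions miss.** *There is a $\sigma=\sigma(k,\delta)>0$ with the following property. For every $\zeta>0$ and all sufficiently large $\beta$, some two-terminal gadget $F$ has ratio within $\zeta$ of $k-1$ at $\beta$, while every dilution of $F$ at every cold $\gamma$ has ratio in*

$$\mathcal R=\{R:\ \tfrac67\le R\le2k,\ \ |R-(k-1)|\ge\sigma\}.$$

Put $\rho=R_4(\infty)=1+k/((k-1)^4-1)$. This is a rational strictly between 1 and 2, so none of its positive powers is an integer. Hence $\rho^j<k-1<\rho^{j+1}$ for some integer $j\ge0$.

Let $\psi_\gamma(y)$ be the ratio of a path of length 3 in series with a bond of ratio $y\ge0$. The corresponding transmissivity is $\theta_\gamma^3(1-y)/(y+k-1)$. So $\psi_\gamma$ is strictly decreasing, $\psi_\gamma(1)=1$, and

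$$\frac67\le1-\frac{k}{(k-1)^3+1}\le\psi_\gamma(y)\le\psi_\infty(0)=\rho.$$

Also $\psi_\gamma\to\psi_\infty$ uniformly as $\gamma\to\infty$. Define $y^*\in(0,1)$ by $\rho^j\psi_\infty(y^*)=k-1$. Choose $\sigma>0$ so that

$$\rho^j\le k-1-\sigma,\qquad\rho^j\psi_\infty(e^{-\delta/2}y^*)\ge k-1+2\sigma.$$

Fix a large even $\ell$. Let $q$ be the largest integer for which $y_\beta=e^{-\beta}R_\ell(\beta)^q$ is at most $y^*$; it is positive for large $\beta$. The gadget $F$ has $j+1$ branches in parallel:

- $j$ branches are paths of length 4;
- the last is a path of length 3 in series with a *bundle*, which consists of one edge in parallel with $q$ paths of length $\ell$.

To see that $F$ is a gadget, list first the vertex where the bundle meets the path of length 3. All other interior vertices have degree 2.

At $\beta$ the ratio of $F$ is $R_4(\beta)^j\psi_\beta(y_\beta)$, where $y^*/R_\ell(\infty)<y_\beta\le y^*$. This is within $\zeta$ of $k-1$ if first $\ell$, and then $\beta$, is large enough. For fixed $\ell$ we have $q=O(\beta)$ and $R_\ell(\infty)/R_\ell(\beta)=1+O(e^{-\beta})$. So for large $\beta$ we also have

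$$R_\ell(\infty)^q\le e^{\delta/2}R_\ell(\beta)^q.\tag{6}$$

Now take a dilution at a cold $\gamma$. The first $j$ branches have ratios in $[1,\rho]$ and the last has ratio in $[\frac67,\rho]$. The total ratio $R$ therefore lies in $[\frac67,2k]$. There are two cases.

- Suppose that one of the paths outside the bundle is broken, or that the single edge of the bundle is deleted. In the latter event the bundle has ratio at least 1. Either way some branch has ratio at most 1, so $R\le\rho^j\le k-1-\sigma$.
- Otherwise, by (6), the bundle has ratio at most $e^{-\beta-\delta}R_\ell(\infty)^q\le e^{-\delta/2}y^*$. Then $R\ge R_4(\gamma)^j\psi_\gamma(e^{-\delta/2}y^*)$, which is at least $k-1+\sigma$ for large $\beta$.

This completes Step 1.

**Step 2: coupling with a shared reference vertex.** *For large $\beta$ and every $f:\{0,1\}^2\to[0,\infty)$, the hot weight $f([u=w],[v=w])$ is realisable with cold weights that are products of a bond on $(w,u)$ and a bond on $(w,v)$.* We call this pair a *coupler* on $(w;u,v)$ with table $f$.

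Define

$$\varphi_1(R)=\frac{kR}{(R+k-1)^2},\qquad\varphi_2(R)=\frac1{R+k-1}.$$

The function $\varphi_1$ attains its maximum, $\lambda=k/(4(k-1))$, only at $R=k-1$. Since $k\ge4$, we have $\varphi_2(R)<\lambda$ for all $R>0$. As $\mathcal R$ is compact, we can choose $\lambda_1<\lambda_2<\lambda$ so that $\lambda_1$ exceeds $\varphi_2(k-1)$ and the maxima of both functions on $\mathcal R$.

Fix a large odd $\ell$, unrelated to that of Step 1, and put $\kappa=1-R_\ell(\infty)>0$. A *wire* of length $L$ has nodes $w$ and $u=v_0,v_1,\dots,v_L=v$, with terminals $w,u,v$. For $1\le i\le L$, join $v_{i-1}$ to $v_i$ by a path of length $\ell$, and join $w$ to $v_i$ by a copy of $F$.

Consider either the wire at $\beta$ or a dilution at a cold $\gamma$. Let the $i$th path have ratio $1+\kappa_i$, so that $-\kappa\le\kappa_i\le0$. Let the $i$th copy of $F$ have ratio $r_i$. By symmetry, we may give $w$ colour 0.

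Working backwards from $h_L=1$, define probability vectors $p_i$ on $C$ and functions $h_{i-1}$ by

$$p_i(b)\propto r_i^{[b=0]}h_i(b),\qquad h_{i-1}(a)=1+\kappa_ip_i(a).$$

Then the matrices

$$Q_i(a,b)=\frac{p_i(b)(1+\kappa_i[a=b])}{1+\kappa_ip_i(a)}$$

are stochastic. By telescoping, the weight of the wire is a constant multiple of $h_0(u)P(u,v)$, where $P=Q_1\cdots Q_L$. All these objects are invariant under permutations of the non-zero colours. Every entry of $P$ is at least the least entry of $Q_L$, and so exceeds a positive constant independent of $L$.

For a stochastic matrix $Q$ with this invariance, put

$$\alpha_1(Q)=Q(0,0)-Q(1,0),\qquad\alpha_2(Q)=Q(1,1)-Q(1,2).$$

Both quantities are multiplicative. The first is the determinant of the $2\times2$ matrix obtained by merging the non-zero colours. The second is the eigenvalue of the vector $\mathbf e_1-\mathbf e_2$. Moreover, for $a,b\ne0$,

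$$P(0,b)=\frac{1-P(0,0)}{k-1},\qquad P(a,b)=\frac{1-P(1,0)}{k-1}+\alpha_2(P)\Big([a=b]-\frac1{k-1}\Big).\tag{7}$$

Direct calculation, using $p_i(0)+(k-1)p_i(1)=1$, gives

$$\alpha_1(Q_i)=\frac{\kappa_i(k+\kappa_i)\,p_i(0)p_i(1)}{(1+\kappa_ip_i(0))(1+\kappa_ip_i(1))},\qquad\alpha_2(Q_i)=\frac{\kappa_ip_i(1)}{1+\kappa_ip_i(1)}.$$

Since $p_i(0)/p_i(1)=r_i(1+O(\kappa))$, it follows that

$$\alpha_1(Q_i)=\kappa_i\varphi_1(r_i)(1+O(\kappa)),\qquad\alpha_2(Q_i)=\kappa_i\varphi_2(r_i)(1+O(\kappa)),$$

uniformly in $i$ and $L$. Choose $\ell$ large and $\zeta$ small. Then take $\beta$ so large that Step 1 applies and $(1-R_\ell(\beta))/\kappa$ is close to 1. We obtain, for all $i$,

$$\begin{aligned}&|\alpha_1(Q_i)|\le\lambda_1\kappa,\quad|\alpha_2(Q_i)|\le\lambda_1\kappa&&\text{for every cold dilution;}\\&\lambda_2\kappa\le-\alpha_1(Q_i)\le\tfrac12,\quad|\alpha_2(Q_i)|\le\lambda_1\kappa&&\text{for the wire at }\beta.\end{aligned}\tag{8}$$

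Put $\eta_L=(\lambda_1\kappa)^L$. In the cold case, (7) and (8) give $P(u,v)=P(0,v)(1+O(\eta_L))$. The weight is thus a bond on $(w,u)$ times a bond on $(w,v)$, up to a factor $1+O(\eta_L)$ that is uniform over dilutions and cold $\gamma$.

At $\beta$, discarding the $\alpha_2$ term in (7) also costs a factor $1+O(\eta_L)$. What remains depends only on $s=[u=w]$ and $s'=[v=w]$. It can be written as $\exp(c_0+c_1s+c_2s'+J_Lss')$, where

$$J_L=\ln\frac{P(0,0)}{1-P(0,0)}-\ln\frac{P(1,0)}{1-P(1,0)}.$$

By (8), $J_L$ has sign $(-1)^L$, tends to 0, and satisfies $|J_L|\ge|\alpha_1(P)|\ge(\lambda_2\kappa)^L$.

By passing to a limit, we may assume that $f$ is positive. Let $J$ be the coefficient of $ss'$ in $\ln f(s,s')$. Choose the parity of $L$ so that $J/J_L\ge0$, and place $\lfloor J/J_L\rfloor$ wires on the same three terminals. As $L\to\infty$, the total coefficient of $ss'$ tends to $J$. The accumulated error in the logarithm of the weight, hot or cold, is

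$$O\big(|J|\,\eta_L/|J_L|\big)=O\big(|J|(\lambda_1/\lambda_2)^L\big),$$

which tends to 0. Fields on $(w,u)$ and $(w,v)$ correct the coefficients of $s$ and $s'$, without changing the form of the cold weights. This completes Step 2.

**Step 3: a tree that suppresses negative transmissivity.** Fix another large even $\ell$, and put $B=\lfloor0.9(k-1)^\ell\rfloor$. We have $T^{-1}(t)=kt+O(t^2)$ near 0. So if first $\ell$, and then $\beta$, is large enough,

$$0.85\le\frac{B\,T^{-1}(\theta_\gamma^\ell t)}{kt}\le0.95\qquad(0<|t|\le1,\ \gamma\ge\beta).\tag{9}$$

Take a complete $B$-ary tree of depth $d$, and replace each edge by a path of length $\ell$. Join each leaf to an outside vertex $w$ by an arbitrary bond. Summing out everything below a node leaves a bond between that node and $w$. Its log-ratio is the sum of $T^{-1}(\theta_\gamma^\ell t)$ over the transmissivities $t$ at its children, omitting any child whose path is broken. We claim two things.

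**(T1)** For any leaf bonds, any dilution and any $\gamma\ge\beta$, the transmissivity at the root is at least $-0.95^d$.

**(T2)** In the undiluted tree at $\beta$, if all leaf transmissivities are 1, the root has transmissivity at least $\frac13$. If they are all negative, the root has transmissivity in $[-0.95^d,0]$.

For (T1), note that $T$ is convex on $(-\infty,0]$, with $T(0)=0$ and $T'(0)=1/k$. Hence $T(z)\ge z/k$ there. Suppose all children of a node have transmissivity at least $-\omega$, where $0<\omega\le1$. By (9), the node has log-ratio at least $-0.95k\omega$, and so transmissivity at least $-0.95\omega$. The claim follows by induction.

For (T2), suppose all children have transmissivity at least $\frac13$. By (9), the node has log-ratio at least $0.85k/3>\ln(k-1)$. Its transmissivity is then at least $(k-2)/(2k-2)\ge\frac13$. The second assertion follows from (T1), since the recursion preserves negative signs.

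**Step 4: changing the reference vertex.** *With $s=[u=w]$ and $s'=[u'=w']$, the hot weight $[s=s']$ is realisable with cold weights that are products of a bond on $(w,u)$ and a bond on $(w',u')$.* We call this pair a *copier*.

We first build a *junction* on $w,u,w',u'$ from $M$ identical branches. A branch contains two trees from Step 3, with their roots joined by a path of length 3. Every leaf $v$ of the first tree carries a coupler on $(w;u,v)$, and every leaf $v'$ of the second carries a coupler on $(w';u',v')$. The table of each coupler is 1 on equal arguments and 0 otherwise. The depth $d$ will be large in terms of $M$.

In the cold calculation, each coupler splits into two bonds. Apart from bonds on $(w,u)$ and $(w',u')$, a branch thus reduces to a bond on $(w,w')$. Its transmissivity is 0 or $-\theta_\gamma^3tt'$, where $t,t'\in[-0.95^d,1]$ by (T1). It is therefore at most $0.95^d$.

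Take $d$ so large that $M$ parallel bonds, each of transmissivity at most $0.95^d$, have ratio at most 2. Their combined transmissivity then lies in $[-\frac1{k-1},\frac1{k+1}]\subseteq[-\frac13,\frac13]$. So each cold weight of the junction is a product of bonds on $(w,u)$, $(w,w')$ and $(w',u')$, the middle one having $|t|\le\frac13$.

In the hot calculation, fix $s$ and $s'$. If $s=1$, the couplers force all leaves on the first side to agree with $w$. If $s=0$, they force them to differ from $w$. These constraints are bonds of transmissivity 1 and $-1/(k-1)$ respectively. By (T2), the root transmissivity $t_s$ satisfies $t_1\ge\frac13$ and $-0.95^d\le t_0\le0$. The same holds on the second side. The hot weight is therefore

$$b_sb_{s'}\big(1-\theta_\beta^3t_st_{s'}(k[w=w']-1)\big)^M$$

for some positive constants $b_0,b_1$.

The last factor is a bond on $(w,w')$, again with $|t|\le\frac13$. Let $\mu_{ss'}$ be its mean. For large $d$, the means $\mu_{00}$ and $\mu_{01}=\mu_{10}$ lie in $[\frac12,2]$. On the other hand,

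$$\mu_{11}\ge\Big(1-\frac1k\Big)\Big(1+\frac{\theta_\beta^3}9\Big)^M.$$

Add equal fields on $(w,u)$ and $(w',u')$, chosen so that the cases $s=s'=0$ and $s=s'=1$ have the same overall mean. After scaling, the hot weight of the junction, for fixed $s,s'$, is a bond on $(w,w')$ with $|t|\le\frac13$ and mean $\xi^{[s\ne s']}$. Here $\xi=\mu_{01}/\sqrt{\mu_{00}\mu_{11}}$, which tends to 0 as $M\to\infty$.

Now connect pairs $(w_0,u_0),\dots,(w_L,u_L)$ by $L$ successive junctions, and take the two end pairs as terminals. On each inner pair put a field of ratio $k-1$. Summing over $u_i$ then gives equal weight to the two values of $s_i=[u_i=w_i]$.

In the cold calculation, each inner $u_i$ is bonded only to $w_i$, and sums out to a constant. The middle bonds are in series, so their combined transmissivity is at most $3^{-L}$ in absolute value. The cold weights are therefore products of bonds on the two end pairs, up to a factor $1+O(k3^{-L})$.

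In the hot calculation, a sequence $s_0,\dots,s_L$ with $z$ changes of value contributes $\xi^z(1+O(k3^{-L}))$, up to a common constant. Summing over the inner values gives

$$\big([s_0=s_L]+O(2^L\xi)\big)\big(1+O(k3^{-L})\big).$$

Choosing $L$, then $M$, then $d$ large makes all the errors as small as we wish. This completes Step 4.

Finally, take nodes $w,u,v,w',u'$. Put a coupler on $(w;u,v)$ with table

$$f(s,s'')=(k-1)^{s''}e^{K[s\ne s'']},$$

and put a copier between the pairs $(w,v)$ and $(w',u')$. Sum over $v$. The hot weight is $(k-1)e^{K[s\ne s']}$. In the cold weights, $v$ is bonded only to $w$, so it sums out and leaves bonds on $(w,u)$ and $(w',u')$. Since the hot weight is strictly positive, additive approximation to it gives multiplicative approximation. A sufficiently accurate realisation is the required gadget $\Lambda$. $\square$

## 5 Open questions

Theorem 2 requires the hard temperatures to be low. This restriction disappears if parallel edges are allowed and the comparison is with zero temperature only. Replacing each edge by $q$ parallel edges multiplies $\beta$ by $q$ and does not affect proper colourings. So every $\beta\in(0,\infty)$ is hard on some subgraph-closed class of bounded-degree multigraphs that is easy at $\beta=\infty$. For simple graphs I do not know whether small $\beta$ can occur. There might be a constant $\beta^*(k)>0$ such that $O(n\log n)$ mixing at zero temperature, on a subgraph-closed class, implies rapid mixing for all $\beta\le\beta^*(k)$.

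The degrees in the construction are very large, as are the constants in Theorem 2(a). The results cited in Section 1 rule out such examples when $\Delta$ is large and a constant factor below $k$. It would be interesting to know whether they exist with $\Delta=O(k)$.

The case $k=3$ is also left open. Our proof uses a fourth colour in several places, most essentially to make the zero-temperature chain irreducible.

## References

[1] P. Alimonti and V. Kann, Some APX-completeness results for cubic graphs, *Theoretical Computer Science* **237** (2000), pp. 123–134.

[2] P. Berman and M. Karpinski, On some tighter inapproximability results, *Proceedings of ICALP 1999*, Springer Lecture Notes in Computer Science **1644**, pp. 200–209.

[3] M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang and X. Zhang, Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold, arXiv:2612.26738.

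[4] P. Diaconis and L. Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, *Annals of Applied Probability* **6** (1996), pp. 695–750.

[5] M. Dyer, A. Flaxman, A. Frieze and E. Vigoda, Randomly coloring sparse random graphs with fewer colors than the maximum degree, *Random Structures and Algorithms* **29** (2006), pp. 450–465.

[6] E. H. Fradkin and T. P. Eggarter, Ising models with several phase transitions, *Physical Review A* **14** (1976), pp. 495–499.

[7] A. Galanis, D. Štefankovič and E. Vigoda, Inapproximability for antiferromagnetic spin systems in the tree non-uniqueness region, *Journal of the ACM* **62** (2015), article 50.

[8] F. Götze, H. Sambale and A. Sinulis, Higher order concentration for functions of weakly dependent random variables, *Electronic Journal of Probability* **24** (2019), paper 85.

[9] O. Häggström, A note on (non-)monotonicity in temperature for the Ising model, *Markov Processes and Related Fields* **2** (1996), pp. 529–537.

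[10] F. Jaeger, D. L. Vertigan and D. J. A. Welsh, On the computational complexity of the Jones and Tutte polynomials, *Mathematical Proceedings of the Cambridge Philosophical Society* **108** (1990), pp. 35–53.

[11] M. Jerrum, A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph, *Random Structures and Algorithms* **7** (1995), pp. 157–165. The remarks discussed here are in Section 5 of the version dated 22 April 1994.

[12] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families I: bipartite Ramanujan graphs of all degrees, *Annals of Mathematics* **182** (2015), pp. 307–325.

[13] K. Marton, Logarithmic Sobolev inequalities in discrete product spaces, *Combinatorics, Probability and Computing* **28** (2019), pp. 919–935.

[14] C. Mizgerd, The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings, arXiv:2612.51126.

[15] R. Pemantle and J. E. Steif, Robust phase transitions for Heisenberg and other models on general trees, *Annals of Probability* **27** (1999), pp. 876–912.

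[16] J. Salas and A. D. Sokal, Absence of phase transition for antiferromagnetic Potts models via the Dobrushin uniqueness theorem, *Journal of Statistical Physics* **86** (1997), pp. 551–579.
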